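# A Short Proof of the Series Expansion of the Probability of Correct Selection in Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Bahadur-Rao type expansion of the probability of correct selection (PCS) due to Shi, Peng, and Tuffin. The original proof relies on univariate and multivariate Edgeworth expansions and on a constrained minimization of rate functions. We replace these by three elementary estimates, each proved in full: a truncated inversion formula, a Taylor expansion controlled by Cauchy's inequality, and a Chernoff bound at the midpoint of two exponential tilts. The argument yields the expansion to every order. It also removes the bounded variation assumption, gives the coefficients in closed form, and is uniform over sampling ratios bounded away from zero.

## 1. Introduction

In fixed-budget Ranking and Selection (R&S), $T$ simulation samples are divided among finitely many alternatives, and the alternative with the largest sample mean is declared the best. This paper concerns the probability of correct selection (PCS) of this rule as a function of the budget and of the sampling ratios, that is, the shares of the budget that the alternatives receive.

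Since PCS rarely has a closed form, allocation rules are derived from approximations to it. Chen et al. (2000) use a Bonferroni bound in a Gaussian model. Glynn and Juneja (2004) use the exponential rate at which the probability of incorrect selection decays. That rate does not depend on the budget, and it reflects only the hardest comparison. The main theorem of Shi et al. (2024) restores the missing information. It writes the probability of incorrect selection as a sum over the sub-optimal alternatives, each contributing an exponential factor times $T^{-1/2}$ times an asymptotic series in $1/T$.

Their proof has two parts. For a single comparison, they tilt the sampling distributions and apply an Edgeworth expansion of arbitrary order, with the remainder bound taken from Cramér (1970). They then integrate by parts twice, apply Parseval's identity, and track the parity of the resulting polynomials. For simultaneous incorrect comparisons, they locate the minimizer of a constrained rate function, apply the multivariate Edgeworth expansion of Bhattacharya and Ghosh (1978), and obtain a strict gap between rates by a case analysis.

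In this work, we prove the theorem without approximating any distribution function. First, we place the indicator of an incorrect comparison between two steep ramps. This expresses its probability, up to an exponentially small relative error, as an integral of the moment generating function over a short segment. Second, we expand the integrand in a Taylor series. One inequality controls all the errors, and the odd terms vanish by symmetry. Third, we bound simultaneous incorrect comparisons by Markov's inequality and convexity. Beyond basic integration theory, the argument uses Fourier inversion for the function $\max\{x,0\}e^{-x}$, the Riemann-Lebesgue lemma, and Cauchy's inequality for Taylor coefficients.

We know of no earlier proof of the full theorem other than the original one. For a single comparison, the literature offers two kinds of methods. The first combines tilting with Edgeworth expansions, as in Bahadur and Ranga Rao (1960) and Fernando and Hebbar (2021). For fixed rational ratios, one could group the samples into identically distributed blocks and quote Bahadur and Ranga Rao, but this only moves the Edgeworth expansion into the citation. Related leading-order results are given by Chaganty and Sethuraman (1993) for general sequences, by Kuhn et al. (2018) for two sets of sample means, and by Wu and Chen (2026) for binomial selection. The second kind, which is closer to ours, applies the saddlepoint method to an exact inversion integral (Daniels 1954, 1987; Lugannani and Rice 1980). It typically requires a power of the tilted characteristic function to be integrable. For bounded densities this takes a separate argument (see Pinelis 2009), after which a general theorem on saddlepoint integrals is invoked. Our first step makes the integrability condition unnecessary, and our second proves the required expansion directly.

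The individual devices are classical. Lemma 1 is a truncated Perron formula, and recovering a step function from differences of its integral is standard in prime number theory (Ingham 1932). Lemma 2 is a special case of the saddlepoint theorem of Perron (1917). Its coefficient formula and the idea of expanding with the rescaled variable held fixed come from Perron's method; see O'Sullivan (2019). Proposition 2 is an instance of the bound of Chernoff (1952), and the reduction by Bonferroni's inequalities is the one used by Shi et al. (2024). Our contribution is to arrange these devices into a short, self-contained proof. No result of the works just cited is used without proof.

The paper is organized as follows. Section 2 fixes the setting and states the theorem. Section 3 proves it. Section 4 extends it to arbitrary integer allocations and to distributions without a density, and Section 5 concludes. The appendix contains the proofs of the two lemmas.

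## 2. Setting and Main Results

Section 2.1 collects notation, Section 2.2 describes the model and its constants, and Section 2.3 states the expansion.

### 2.1. Notations

We write $[k]=\{1,\dots,k\}$, $[k]_-=[k]\setminus\{1\}$ and $x^+=\max\{x,0\}$. The imaginary unit is $\mathrm i$. The coefficient of $w^n$ in the Taylor series of $f$ at the origin is $[w^n]f(w)$. We set $(2l-1)!!=1\cdot3\cdots(2l-1)$, with $(-1)!!=1$. The symbols $\operatorname{int}$, $\mathscr D$ and $\mathscr R$ stand for interior, domain and range.

### 2.2. Ranking and Selection

There are $k\ge2$ alternatives, with outputs $X_i$ and means $m_1>m_2\ge\dots\ge m_k$. Alternative $i$ receives $T_i=p_iT$ samples $X_i^{(1)},\dots,X_i^{(T_i)}$, whose average is $\bar X_i(T_i)$. All samples are independent. Then

$$1-P\{CS\}=P\Big(\bigcup_{j\in[k]_-}A_j\Big),\qquad A_j:=\{\bar X_1(T_1)\le\bar X_j(T_j)\}.$$

As in Shi et al. (2024), the ratios $\boldsymbol p=(p_1,\dots,p_k)$ are fixed and the numbers $p_iT$ are taken to be integers. Section 4.1 removes this convention.

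Let $\Lambda_i(\lambda)=\log\mathbb Ee^{\lambda X_i}$ and $I_i(x)=\sup_\lambda(\lambda x-\Lambda_i(\lambda))$. Our first assumption is the same as theirs.

**Assumption 1 (Light tails).** For every $i\in[k]$, $0\in\operatorname{int}\mathscr D(\Lambda_i)$ and $[m_k,m_1]\subseteq\operatorname{int}\mathscr R(\Lambda_i')$.

For $\lambda\in\operatorname{int}\mathscr D(\Lambda_i)$, define the tilted law $Q_{i,\lambda}(dx)=e^{\lambda x-\Lambda_i(\lambda)}P(X_i\in dx)$, and let $\varphi_{i,\lambda}$ be its characteristic function. Its variance is $\Lambda_i''(\lambda)$, which is positive because Assumption 1 excludes a constant $X_i$. Hence $I_i'=(\Lambda_i')^{-1}$ is continuous and strictly increasing on $[m_k,m_1]$, and it vanishes at $m_i$.

For $j\in[k]_-$, the function $p_1I_1'+p_jI_j'$ is therefore negative at $m_j$ and positive at $m_1$, and it has a unique zero $\mu_j\in(m_j,m_1)$. The tilts $\lambda_{1,j}^*:=I_1'(\mu_j)$ and $\lambda_j^*:=I_j'(\mu_j)$ are interior points of $\mathscr D(\Lambda_1)$ and $\mathscr D(\Lambda_j)$, and they satisfy

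$$\Lambda_1'(\lambda_{1,j}^*)=\Lambda_j'(\lambda_j^*)=\mu_j,\qquad p_1\lambda_{1,j}^*+p_j\lambda_j^*=0,\qquad\lambda_{1,j}^*<0<\lambda_j^*.\tag{1}$$

The rate of Glynn and Juneja (2004) is the minimum of $p_1I_1+p_jI_j$ over $[m_j,m_1]$, namely

$$G_j=G_j(p_1,p_j):=p_1I_1(\mu_j)+p_jI_j(\mu_j).$$

We define $\tilde\sigma_{1,j}>0$ as in Section 3.2 of Shi et al. (2024), and introduce the abbreviation $a_j$:

$$\tilde\sigma_{1,j}^2:=\frac{\Lambda_1''(\lambda_{1,j}^*)}{p_1}+\frac{\Lambda_j''(\lambda_j^*)}{p_j},\qquad a_j:=\lambda_j^*p_j\tilde\sigma_{1,j}>0.$$

### 2.3. The Bahadur-Rao Type Expansion

Shi et al. (2024) assume that every $X_i$ has a density of bounded total variation. The following weaker condition is enough.

**Assumption 2.** For every $j\in[k]_-$, at least one of $X_1$ and $X_j$ has a density.

**Theorem 1 (Main).** *Suppose that Assumptions 1 and 2 hold, and let $p_1,\dots,p_k>0$ sum to one. There are constants $c_{j,l}$, independent of $T$, such that for every integer $\ell\ge0$,*

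$$1-P\{CS\}=\sum_{j\in[k]_-}\frac{\exp\{-TG_j(p_1,p_j)\}}{\sqrt{2\pi}\,\lambda_j^*p_j\tilde\sigma_{1,j}\sqrt T}\left(1+\sum_{l=1}^{\ell}\frac{c_{j,l}}{T^l}+\mathcal O\big(T^{-(\ell+1)}\big)\right).$$

This contains Theorem 1 of Shi et al. (2024). Ties among the sub-optimal means, or among the rates $G_j$, are allowed.

The proof also identifies the coefficients. Put

$$\kappa_{j,n}:=p_1(\lambda_{1,j}^*)^n\Lambda_1^{(n)}(\lambda_{1,j}^*)+p_j(\lambda_j^*)^n\Lambda_j^{(n)}(\lambda_j^*),\qquad v_j(w):=\frac2{a_j^2}\sum_{n\ge2}\frac{\kappa_{j,n}}{n!}w^{n-2}.$$

Then

$$c_{j,l}=\frac{(-1)^l(2l-1)!!}{a_j^{2l}}\,[w^{2l}]\,\frac{v_j(w)^{-l-1/2}}{1+w}.\tag{2}$$

For instance,

$$c_{j,1}=-\frac1{a_j^2}-\frac{\kappa_{j,3}}{2a_j^4}+\frac{\kappa_{j,4}}{8a_j^4}-\frac{5\kappa_{j,3}^2}{24a_j^6}.$$

**Example 1 (Gaussian).** Let $X_i\sim N(m_i,\sigma_i^2)$. Each $\Lambda_i$ is quadratic, so $v_j\equiv1$ and $a_j^2=2G_j=(m_1-m_j)^2/(\sigma_1^2/p_1+\sigma_j^2/p_j)$. Formula (2) gives $c_{j,l}=(-1)^l(2l-1)!!/a_j^{2l}$. These are the coefficients on which Shi et al. (2024) base their allocation policy.

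**Example 2 (Exponential).** Let $X_i$ be exponential with mean $\beta_i$. Then $\Lambda_i^{(n)}=(n-1)!\,(\Lambda_i')^n$, and (1) gives

$$\mu_j=\frac{p_1+p_j}{p_1/\beta_1+p_j/\beta_j},\qquad\kappa_{j,n}=(n-1)!\left[p_1\Big(\frac{\mu_j}{\beta_1}-1\Big)^n+p_j\Big(\frac{\mu_j}{\beta_j}-1\Big)^n\right].$$

Both tilted variances equal $\mu_j^2$, so $\tilde\sigma_{1,j}^2=\mu_j^2(1/p_1+1/p_j)$. The corresponding example in Shi et al. (2024) inserts the untilted variances here; we follow their general definition.

## 3. Approximation Methodology

Section 3.1 computes the moment generating function of a difference of sample means. Section 3.2 expands the probability of one incorrect comparison, and Section 3.3 bounds the probability of two. Section 3.4 combines the results.

### 3.1. Difference of Sample Means

Fix $j\in[k]_-$. By (1),

$$S_j:=\lambda_{1,j}^*\sum_{t=1}^{T_1}X_1^{(t)}+\lambda_j^*\sum_{t=1}^{T_j}X_j^{(t)}=Tp_j\lambda_j^*\big(\bar X_j(T_j)-\bar X_1(T_1)\big),$$

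and so $A_j=\{S_j\ge0\}$.

The function $\zeta\mapsto\mathbb Ee^{\zeta X_i}$ is holomorphic in the strip $\operatorname{Re}\zeta\in\operatorname{int}\mathscr D(\Lambda_i)$. Let $U_i$ be the open subset of the strip on which its real part is positive. Then $U_i$ contains $\operatorname{int}\mathscr D(\Lambda_i)$, and the principal logarithm extends $\Lambda_i$ holomorphically to $U_i$. By independence, for complex $z$ near $1$,

$$M_j(z):=\mathbb Ee^{zS_j}=e^{TK_j(z)},\qquad K_j(z):=p_1\Lambda_1(z\lambda_{1,j}^*)+p_j\Lambda_j(z\lambda_j^*).$$

We have $I_1(\mu_j)=\lambda_{1,j}^*\mu_j-\Lambda_1(\lambda_{1,j}^*)$, and likewise for $I_j(\mu_j)$. Thus (1) yields

$$K_j(1)=-G_j,\qquad K_j'(1)=0,\qquad K_j''(1)=a_j^2.\tag{3}$$

Since $K_j^{(n)}(1)=\kappa_{j,n}$, the series $v_j$ converges near the origin, $v_j(0)=1$, and

$$M_j(1+w)=e^{-TG_j}\exp\{Ta_j^2w^2v_j(w)/2\}.\tag{4}$$

Choose $\delta\in(0,1/4]$, independent of $T$, so small that on a neighborhood of the disc $|w|\le2\delta$ the function $v_j$ is holomorphic, (4) holds, and $\operatorname{Re}v_j\ge1/2$.

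### 3.2. Probability of Incorrect Binary Comparison

Formally, Laplace inversion writes $P(S_j\ge0)$ as $\frac1{2\pi}\int_{\mathbb R}M_j(1+\mathrm it)(1+\mathrm it)^{-1}dt$. Because the indicator has a jump, the kernel $(1+\mathrm it)^{-1}$ is not integrable. Replacing the jump by a ramp of width $h$ changes the kernel by $\mathcal O(h)$ and gives it an $L^1$ norm of $\mathcal O(1/h)$. The first lemma balances these two effects.

**Lemma 1.** *Let $S$ be a real random variable with $\mathbb Ee^S<\infty$, let $M(z)=\mathbb Ee^{zS}$, and let $\delta,h\in(0,1]$. If $|M(1+\mathrm it)|\le h^2M(1)$ for all $|t|\ge\delta$, then*

$$\left|P(S\ge0)-\frac1{2\pi}\int_{-\delta}^{\delta}\frac{M(1+\mathrm it)}{1+\mathrm it}\,dt\right|\le3hM(1).$$

The second lemma expands the integral that remains after (4) is substituted.

**Lemma 2.** *Let $0<\delta\le1/4$. Let $v$ be holomorphic on a neighborhood of the disc $|w|\le2\delta$ and real for real $w$, with $\operatorname{Re}v\ge1/2$ on the disc. Put $d_l:=(-1)^l(2l-1)!!\,[w^{2l}]\,\frac{v(w)^{-l-1/2}}{1+w}$. Then, for all $\tau>0$ and all integers $\ell\ge0$,*

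$$\left|\frac{\tau}{\sqrt{2\pi}}\int_{-\delta}^{\delta}\frac{e^{-\tau^2t^2v(\mathrm it)/2}}{1+\mathrm it}\,dt-\sum_{l=0}^{\ell}\frac{d_l}{\tau^{2l}}\right|\le6\,(2\ell+1)!!\left(\frac2{\delta^2\tau^2}\right)^{\ell+1}.$$

Both lemmas are proved in the appendix. Together they give the expansion for one comparison.

**Proposition 1.** *Under Assumptions 1 and 2, for every $j\in[k]_-$ and every integer $\ell\ge0$,*

$$P(A_j)=\frac{e^{-TG_j}}{a_j\sqrt{2\pi T}}\left(1+\sum_{l=1}^{\ell}\frac{c_{j,l}}{T^l}+\mathcal O\big(T^{-(\ell+1)}\big)\right),$$

*where $c_{j,l}$ is given by (2).*

*Proof.* By independence, for all real $t$,

$$\frac{M_j(1+\mathrm it)}{M_j(1)}=\varphi_{1,\lambda_{1,j}^*}(\lambda_{1,j}^*t)^{T_1}\,\varphi_{j,\lambda_j^*}(\lambda_j^*t)^{T_j}.$$

By Assumption 2, one of the two tilted laws has a density. Its characteristic function is continuous, has modulus less than one away from the origin, and vanishes at infinity by the Riemann-Lebesgue lemma. The other has modulus at most one. Both tilts are nonzero, so there is $\rho\in(0,1)$, independent of $T$, with

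$$|M_j(1+\mathrm it)|\le\rho^{2T}M_j(1)\qquad\text{for all }|t|\ge\delta.\tag{5}$$

Apply Lemma 1 with $h=\rho^T$, and substitute (4) with $w=\mathrm it$. Writing $\tau=a_j\sqrt T$, we obtain

$$\left|e^{TG_j}P(A_j)-\frac1{2\pi}\int_{-\delta}^{\delta}\frac{e^{-\tau^2t^2v_j(\mathrm it)/2}}{1+\mathrm it}\,dt\right|\le3\rho^T.$$

Multiply by $\sqrt{2\pi}\,\tau$ and apply Lemma 2 with $v=v_j$. Here $d_0=1$ and $d_l/\tau^{2l}=c_{j,l}/T^l$. The stated expansion follows, with a remainder of absolute value at most

$$6\,(2\ell+1)!!\left(\frac2{\delta^2a_j^2T}\right)^{\ell+1}+3a_j\sqrt{2\pi T}\,\rho^T.\tag{6}$$

This is $\mathcal O(T^{-(\ell+1)})$. ∎

### 3.3. Probability of Incorrect Multiple Comparison

Bonferroni's inequalities give

$$0\le\sum_{j\in[k]_-}P(A_j)-\big(1-P\{CS\}\big)\le\sum_{2\le i<j\le k}P(A_i\cap A_j).\tag{7}$$

We do not need the exact rate of $P(A_i\cap A_j)$. Any upper bound whose rate exceeds $\min\{G_i,G_j\}$ will do, and averaging $S_i$ and $S_j$ provides one.

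**Proposition 2.** *Under Assumption 1, for distinct $i,j\in[k]_-$ there is $\gamma_{i,j}>0$, independent of $T$, such that*

$$P(A_i\cap A_j)\le\exp\left\{-T\left(\frac{G_i+G_j}2+\gamma_{i,j}\right)\right\}.$$

*Proof.* On $A_i\cap A_j$ we have $S_i+S_j\ge0$. By Markov's inequality and independence, $P(A_i\cap A_j)\le\mathbb Ee^{(S_i+S_j)/2}=e^{TB}$, where

$$B:=p_1\Lambda_1\Big(\frac{\lambda_{1,i}^*+\lambda_{1,j}^*}2\Big)+p_i\Lambda_i\Big(\frac{\lambda_i^*}2\Big)+p_j\Lambda_j\Big(\frac{\lambda_j^*}2\Big).$$

Apply midpoint convexity to each term, using $\Lambda_i(0)=\Lambda_j(0)=0$. The inequality for the last term is strict, because $\Lambda_j''>0$ and $\lambda_j^*\ne0$. By (3),

$$B<\frac{K_i(1)+K_j(1)}2=-\frac{G_i+G_j}2.$$

Take $\gamma_{i,j}:=-B-(G_i+G_j)/2$. ∎

### 3.4. Proof of Theorem 1

*Proof.* By Proposition 1, $\sum_jP(A_j)$ has the asserted expansion. This settles the case $k=2$. For $k\ge3$, let $j^*$ minimize $G_j$ and put $\gamma:=\min_{i\ne j}\gamma_{i,j}>0$. By (7) and Proposition 2, $1-P\{CS\}$ differs from $\sum_jP(A_j)$ by at most $k^2e^{-T(G_{j^*}+\gamma)}$. Absorb this difference into the summand with index $j^*$. The remainder in its parenthesis changes by at most

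$$k^2a_{j^*}\sqrt{2\pi T}\,e^{-\gamma T},\tag{8}$$

which is $\mathcal O(T^{-(\ell+1)})$. ∎

## 4. Extensions

The same proof covers two further situations. Section 4.1 lets the ratios vary with the budget, and Section 4.2 weakens Assumption 2.

### 4.1. General Integer Allocations

A target allocation must usually be rounded, so the realized ratios $T_i/T$ depend on $T$. The expansion remains valid at these realized ratios.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1/k]$ and an integer $\ell\ge0$. The expansion in Theorem 1, evaluated at $p_i=T_i/T$, holds uniformly over all positive integers $T_1,\dots,T_k$ with sum $T$ and $\min_iT_i\ge\varepsilon T$.*

*Proof.* By (6) and (8), it suffices to control $a_j$, $\gamma_{i,j}$, $\delta$ and $\rho$ uniformly on the compact set $\mathcal P=\{\boldsymbol p:\min_ip_i\ge\varepsilon,\ \sum_ip_i=1\}$.

The point $\mu_j$ is the unique zero in $[m_j,m_1]$ of a function that is jointly continuous in its argument and in $\boldsymbol p$. Hence $\mu_j$ is continuous in $\boldsymbol p$, and so are the tilts, $a_j$ and $\gamma_{i,j}$. It follows that $a_j$ and $\gamma_{i,j}$ lie between positive constants, and that the tilts range over compact subsets of $U_1\setminus\{0\}$ and $U_j\setminus\{0\}$.

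Consequently, for some $\delta_0>0$ and all $\boldsymbol p\in\mathcal P$, the function $K_j(1+w)$ is holomorphic on $|w|<\delta_0$. On this disc,

$$v_j(w)=\frac2{a_j^2}\int_0^1(1-s)K_j''(1+sw)\,ds$$

is jointly continuous in $(\boldsymbol p,w)$ and equals $1$ at $w=0$. By compactness, one $\delta$ serves for all $\boldsymbol p\in\mathcal P$.

Finally, choose $r\in\{1,j\}$ such that $X_r$ has a density. Let $L$ be the compact range of its tilt, and put $s_0=\delta\min_{\lambda\in L}|\lambda|>0$. By Scheffé's lemma, the density of $Q_{r,\lambda}$ depends continuously on $\lambda$ in $L^1$. Thus $\sup_{|s|\ge s_0}|\varphi_{r,\lambda}(s)|$ is continuous in $\lambda$. It is less than one at each point of $L$, so its maximum over $L$ is less than one. Since $T_r\ge\varepsilon T$, one $\rho$ serves in (5). ∎

### 4.2. Distributions without a Density

In the proof of Theorem 1, the density of $X_r$, $r\in\{1,j\}$, was used only to show that

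$$\sup_{|s|\ge s_0}|\varphi_{r,\lambda}(s)|<1\qquad\text{for every }s_0>0.\tag{9}$$

This also follows from Cramér's condition $\limsup_{|s|\to\infty}|\mathbb Ee^{\mathrm isX_r}|<1$, which is the condition used by Bahadur and Ranga Rao (1960). Indeed, $|\varphi_{r,0}(s)|=1$ at some $s\neq0$ would force the same equality at all integer multiples of $s$. So Cramér's condition and continuity give (9) for $\lambda=0$.

For general $\lambda$, let $Z,Z'$ be independent with law $Q_{r,\lambda}$, so that $|\varphi_{r,\lambda}(s)|^2=\mathbb E\cos(s(Z-Z'))$. Then $|\varphi_{r,\lambda}(s_n)|\to1$ if and only if $\cos(s_n(Z-Z'))\to1$ in probability. This property of the sequence $(s_n)$ does not depend on $\lambda$, because the tilted laws are mutually absolutely continuous. Hence (9) holds for every tilt, and Theorem 1 remains true when "has a density" in Assumption 2 is replaced by "satisfies Cramér's condition".

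## 5. Conclusions

The expansion of Shi et al. (2024) follows from three elementary estimates, with no Edgeworth expansion and no multivariate large deviations analysis. The proof needs no smoothness of the densities and applies uniformly to integer allocations with ratios bounded away from zero. Formula (2) expresses $c_{j,l}$ through the tilted cumulants of order at most $2l+2$, which may help in extending finite budget allocation policies beyond Gaussian outputs.

## Appendix. Proofs of Lemmas

*Proof of Lemma 1.* For $\eta=\pm h$, define the ramp $\psi_\eta(x):=\big((x+\eta)^+-x^+\big)/\eta$. Then $\psi_{-h}\le\mathbf 1_{[0,\infty)}\le\psi_h$, so $P(S\ge0)$ lies between $\mathbb E\psi_{-h}(S)$ and $\mathbb E\psi_h(S)$. It suffices to prove the bound for these two expectations.

Write $z=1+\mathrm it$. The function $x^+e^{-x}$ is continuous and integrable, and its Fourier transform $\int_0^\infty xe^{-zx}dx=z^{-2}$ is integrable in $t$. Fourier inversion gives $x^+=\frac1{2\pi}\int_{\mathbb R}e^{zx}z^{-2}dt$ for every real $x$. Since $|e^{zS}|=e^S$ is integrable, Fubini's theorem yields

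$$\mathbb E\psi_\eta(S)=\frac1{2\pi}\int_{\mathbb R}M(z)\,\frac{e^{\eta z}-1}{\eta z^2}\,dt.$$

For $0\le s\le1$ we have $|e^{s\eta z}|\le e$. Therefore

$$\left|\frac{e^{\eta z}-1}{\eta z^2}-\frac1z\right|=\left|\eta\int_0^1(1-s)e^{s\eta z}ds\right|\le\frac{eh}2,\qquad\left|\frac{e^{\eta z}-1}{\eta z^2}\right|\le\frac{e+1}{h(1+t^2)}.$$

Use the first bound for $|t|\le\delta$, where $|M(z)|\le M(1)$. Use the second for $|t|>\delta$, where $|M(z)|\le h^2M(1)$. This gives

$$\left|\mathbb E\psi_\eta(S)-\frac1{2\pi}\int_{-\delta}^{\delta}\frac{M(z)}z\,dt\right|\le\left(\frac{e\delta}{2\pi}+\frac{e+1}2\right)hM(1)\le3hM(1).\qquad∎$$

*Proof of Lemma 2.* For real $u$ and $|w|\le2\delta$, expand

$$\Psi(u,w):=\frac{e^{-u^2v(w)/2}}{1+w}=\sum_{n\ge0}b_n(u)w^n.$$

Each $b_n$ is an even function of $u$. On the disc we have $|\Psi(u,w)|\le2e^{-u^2/4}$, so Cauchy's inequality gives

$$|b_n(u)|\le2^{1-n}\delta^{-n}e^{-u^2/4}.\tag{10}$$

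Let $N=2\ell+2$, and extend $\Psi(u,w)\mathbf 1\{|w|\le\delta\}$ by zero to all complex $w$. Then

$$\left|\Psi(u,w)\mathbf 1\{|w|\le\delta\}-\sum_{n<N}b_n(u)w^n\right|\le4\left(\frac{|w|}\delta\right)^Ne^{-u^2/4}.\tag{11}$$

To see this, bound the left side by the sum of $|b_n(u)w^n|$ over $n\ge N$ if $|w|\le\delta$, and over $n<N$ if $|w|>\delta$. In either case $(|w|/\delta)^n\le(|w|/\delta)^N$ for every $n$ in the sum, so (11) follows from (10) and $\sum_{n\ge0}2^{1-n}=4$.

Now put $w=\mathrm iu/\tau$ in (11) and integrate over $\mathbb R$ against $du/\sqrt{2\pi}$. With $u=\tau t$, the first term on the left becomes the integral term of the lemma. The right side integrates to

$$4\sqrt2\,(2\ell+1)!!\left(\frac2{\delta^2\tau^2}\right)^{\ell+1},$$

and $4\sqrt2<6$. In the sum on the left, the terms with odd $n$ are odd in $u$ and integrate to zero.

It remains to evaluate the terms with $n=2l$. For real $w$ with $|w|\le\delta$, the bound (10) permits termwise integration, and the formula for Gaussian moments gives

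$$\sum_{n\ge0}w^n\int_{\mathbb R}u^{2l}b_n(u)\frac{du}{\sqrt{2\pi}}=\int_{\mathbb R}u^{2l}\Psi(u,w)\frac{du}{\sqrt{2\pi}}=(2l-1)!!\,\frac{v(w)^{-l-1/2}}{1+w}.$$

Comparing the coefficients of $w^{2l}$, we find

$$\int_{\mathbb R}b_{2l}(u)\Big(\frac{\mathrm iu}{\tau}\Big)^{2l}\frac{du}{\sqrt{2\pi}}=\frac{d_l}{\tau^{2l}},$$

which proves the lemma. ∎
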